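# Optimal Trade-Off between Samples and Reward Labels in Reward-Free Kernel-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward-free reinforcement learning (RL) assumes that the planner receives the entire reward function. On a continuous state space, a reward is usually evaluated one state at a time, often at a much higher cost than a transition. We ask: *after $N$ reward-free samples, how many reward labels does a near-optimal policy require?* We consider kernel-based transitions and an arbitrary bounded state reward, with no reward model. Under an approximation condition on the next-state densities, enough exploration reduces the number of labels to $\tilde O(\epsilon^{-2})$ at a fixed horizon. This exponent is independent of the kernel and the dimension, with or without a generative model. For Matérn kernels and a generative model, we determine the whole trade-off up to logarithmic factors. It can be discontinuous: at a critical amount of exploration, the label complexity falls by a polynomial factor. The lower bounds also cover learners that request labels while they explore.

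## 1 INTRODUCTION

In reward-free RL, an agent first collects transitions and is given a reward only afterwards (Jin et al., 2020). The separation is attractive when transitions are cheap and rewards are expensive, as when a simulator supplies the former and a human supplies the latter. The theory, however, counts only transitions. This paper studies the other cost:

*How much reward information does reward-free exploration save, and how much exploration does the saving take?*

The number of transitions has been studied for tabular (Jin et al., 2020), linear (Wang et al., 2020) and kernel-based models (Qiu et al., 2021; Vakili et al., 2024). Our starting point is Kayal et al. (2025). For a Matérn kernel of smoothness $\nu$ on a $d$-dimensional state-action space, they obtain $\tilde O(\epsilon^{-2-d/\nu})$ samples at a fixed horizon. Their planner evaluates the reward at every sampled next state, so the number of labels suffers from the same curse of dimensionality.

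Work on label-efficient RL avoids this cost by placing the reward in a known class of low complexity (Kong and Yang, 2022; Zhang et al., 2026). We make no such assumption. Our savings come from the transitions alone.

To describe the result, fix the horizon and suppose that the transition densities are also $\alpha$-Hölder in the next state, which has dimension $d_s$. Put

$$D=\epsilon^{-d/\nu},\qquad R=\epsilon^{-2d/(2\nu+d)},\qquad M=\epsilon^{-d_s/\alpha}.\tag{1}$$

With a generative model, about $D/\epsilon^2$ samples are necessary. For larger $N$, we prove that the minimax number of labels is, up to logarithmic factors,

$$m^\star(N,\epsilon)=\frac1{\epsilon^2}\max\left\{1,\ G\min\left(1,\frac MN\right)\right\},\qquad G=\begin{cases}D,&N\ll D\sqrt M/\epsilon^2,\\ R,&N\gg D\sqrt M/\epsilon^2.\end{cases}\tag{2}$$

Since $R\le\epsilon^{-2}$, crossing the threshold removes the curse of dimensionality from the label complexity. When $d_s>4\alpha$, this happens through a polynomial jump. The upper bound holds for general kernels, with $D$ and $R$ given by the information gain at two different sample sizes.

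The jump has a simple cause. The RKHS norm is a budget shared by the whole domain, so the transitions can be hard to interpolate in only a few places. Finding these places is a testing problem that needs no rewards, and its cost scales with $\sqrt M$. Our algorithm repeatedly builds a regression that is accurate on average, tests where it is accurate, and recurses on the remaining points.

Section 2 formulates the problem and Section 3 presents the algorithms. Section 4 states the confidence bound (Theorem 1), the upper and lower bounds (Theorems 2 and 3), and the online result (Theorem 4). Related work and all proofs are in the appendices.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Episodic MDP

The Markov decision process (MDP) has compact state and action spaces $\mathcal S,\mathcal A$, horizon $H\ge2$, and transitions $P_h$. We write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$ and $[P_hV](z)=\mathbb E_{s'\sim P_h(\cdot|z)}V(s')$. The expected return of a policy $\pi$ from step $h$ is $V_h^\pi$, and $V_h^\star=\sup_\pi V_h^\pi$. All functions are measurable, and we assume that maxima over actions are attained by measurable selections.

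**Definition 1.** A policy $\pi$ is *$\epsilon$-optimal* if $V_1^\star(s)-V_1^\pi(s)\le\epsilon$ for every $s$.

### 2.2 Reward-Free RL Framework

The exploration phase collects transitions. A *generative model* lets the learner sample $P_h(\cdot|z)$ at any $h$ and $z$. The planning phase concerns a reward

$$r_h(s,a)=u_h(s)+r_h^0(s,a),\qquad u_h,\ r_h^0\in[0,1],$$

chosen independently of the exploration data. The planner receives $r^0_h$, which may describe control costs. The function $u_h$ is **unknown and arbitrary**. Requesting a *label* at $(h,s)$ returns an independent random variable in $[0,1]$ with mean $u_h(s)$. The output policy must run without further labels.

Taking $u_h=0$ gives the usual framework. An arbitrary unknown dependence on a continuous action cannot be allowed, because a reward hidden at one action would never be found.

### 2.3 Kernel Ridge Regression

Let $k$ be a continuous kernel on $\mathcal Z$ with $k(z,z)\le1$, reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, and feature map $\phi(z)=k(z,\cdot)$. For points $z_1,\dots,z_n$, let $K_n$ be their Gram matrix and let $k_n(z)=(k(z,z_i))_{i\le n}$. The regression weights and uncertainty are

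$$\zeta(z)=(K_n+\tau^2I)^{-1}k_n(z),\qquad \sigma_n^2(z)=k(z,z)-k_n(z)^\top\zeta(z).$$

We take $\tau=1$ unless stated otherwise.

Let $\lambda$ be a known probability measure on $\mathcal S$. Unmarked inner products and norms of functions are those of $L^2(\lambda)$, and $\|\cdot\|_1$ is the $L^1(\lambda)$ norm. Our first two assumptions are versions of those of Kayal et al. (2025).

**Assumption 1.** $P_h(\cdot|z)$ has a density $p_{h,z}$ with respect to $\lambda$. For every $s'$, the function $z\mapsto p_{h,z}(s')$ has $\mathcal H_k$ norm at most $B$.

In particular, $p_{h,z}\le B$ and $B\ge1$.

**Assumption 2.** For each $\eta\in(0,1)$ there are a set $\mathbb Z\subset\mathcal Z$ of size polynomial in $1/\eta$ and a map $z\mapsto[z]\in\mathbb Z$ with $\|\phi(z)-\phi([z])\|_{\mathcal H_k}\le\eta$.

We do not assume optimistic closure. Our third assumption concerns only the environment.

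**Assumption 3.** For each $\eta\in(0,1)$ there are known orthonormal functions $\psi_1,\dots,\psi_M$, where $M=M(\eta)$, with the following property. Let $\Pi$ be the orthogonal projection onto their span $\Psi$, and let $\kappa(s,s')=\sum_j\psi_j(s)\psi_j(s')$. For a constant $\Lambda\ge1$ and all $h,z,s$,

$$\|p_{h,z}-\Pi p_{h,z}\|_1\le\eta,\qquad \|\kappa(s,\cdot)\|_1\le\Lambda,\qquad \kappa(s,s)\le\Lambda M.$$

For densities in an $\alpha$-Hölder ball on $[0,1]^{d_s}$, piecewise polynomials on a regular grid give $M=O(\eta^{-d_s/\alpha})$. Remark 3 shows that some condition of this kind is necessary.

**Information gain.** Let $\Gamma(n)=\sup_{z_1,\dots,z_n}\frac12\log\det(I+K_n)$, which is $o(n)$ for a continuous kernel on a compact set. Let $n_0$ be the least integer $n\ge\eta^{-2}$ with $\Gamma(n)\le\eta^2n$. Define

$$D=\eta^2n_0,\qquad R=\max\{1,\Gamma(\lceil\eta^{-2}\rceil)\}.$$

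Then $\Gamma(n_0)\le D$ and $R\le\min\{D,\eta^{-2}\}$. Matérn kernels satisfy $\Gamma(n)=\tilde O(n^{d/(2\nu+d)})$ (Vakili et al., 2021b), which gives the exponents in (1).

For a failure probability $\delta\in(0,1)$, we also set

$$J=\lfloor\log_2|\mathbb Z|\rfloor+1,\qquad L=\lceil8\log(2HJ|\mathbb Z|/\delta)\rceil.$$

## 3 ALGORITHM DESCRIPTION

Fix a step and omit its index. The algorithms approximate the transition at each $z$ by a weighted average of other transitions.

**Definition 2.** A *rule* for $z\in\mathbb Z$ consists of a finitely supported distribution $\mu$ on $\mathcal Z$, called its *design*, and a real weight function $w$. Put $q=\mathbb E_{z'\sim\mu}[w(z')\Pi p_{z'}]$. The *cost* of the rule is $v=\mathbb E_\mu w^2$, and its *residual* is $\Delta=\|q-\Pi p_z\|$.

A *batch* of size $n$ consists of independent pairs with $z_i\sim\mu$ and $s_i'\sim P(\cdot|z_i)$. It gives the unbiased estimate

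$$\hat q=\frac1n\sum_{i=1}^nw(z_i)\kappa(s_i',\cdot).$$

Rules with the same design share their batches and labels. Given an integer budget $N\ge D/\eta^2$, define

$$G=\begin{cases}D,&N<D\sqrt M/\eta^2,\\R,&\text{otherwise},\end{cases}\qquad m=\left\lceil\frac1{\eta^2}\max\left\{1,\ G\min\left(1,\frac MN\right)\right\}\right\rceil.\tag{3}$$

### 3.1 Planning Phase

Suppose that a label at $x$ yields $Y\in[0,1]$ with mean $V(x)$. From a batch of size $N$ and $m$ labels, we can estimate $[PV](z)$ in two ways.

- **Direct estimate** (for $m\le N$). For $i\le m$, draw $x_i$ with density proportional to $|\kappa(s_i',\cdot)|$ and obtain $Y_i$ there. Return
$$\frac1m\sum_{i=1}^mw(z_i)\,\|\kappa(s_i',\cdot)\|_1\operatorname{sign}(\kappa(s_i',x_i))\,Y_i.$$
A term with $\kappa(s'_i,\cdot)=0$ is zero.

- **Shared estimate.** Draw $x_1,\dots,x_m$ independently from $\lambda$ and obtain $Y_i$ at $x_i$. Return $\langle\hat q,\hat V\rangle$, where $\hat V=\frac1m\sum_iY_i\kappa(x_i,\cdot)$.

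**Algorithm 1 (Planning).** Set $\hat g_H=0$. For $h=H-1,\dots,1$:

1. Let $V_{h+1}(s)=u_{h+1}(s)+\max_a(r^0_{h+1}+\hat g_{h+1})(s,a)$ and $V=V_{h+1}/(2H)$. Substituting a label for $u_{h+1}(x)$ gives an observation $Y\in[0,1]$ with mean $V(x)$.
2. For each $z\in\mathbb Z$, let $\hat f(z)$ be the median of $L$ independent estimates under the rule of $z$. Use direct estimates if $N\le M$ and shared estimates otherwise.
3. Let $\hat g_h(z)$ be $2H\hat f([z])$, clipped to $[0,2(H-h)]$.

Output $\hat\pi_h(s)\in\arg\max_a(r_h^0+\hat g_h)(s,a)$.

### 3.2 Exploration Phase

#### 3.2.1 Exploration with a Generative Model

We use two kinds of rules.

**Base rules.** Choose $z_t\in\arg\max_z\sigma_{t-1}(z)$ for $t\le n_0$, as in Kayal et al. (2025). The design is uniform on this list, and the weight function for $z$ is $w(z_i)=n_0\zeta_i(z)$.

**Rules on a set $U\subset\mathbb Z$.** Let $K_U$ be the Gram matrix of $U$, and put

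$$A=K_U/|U|,\qquad t=\lceil\eta^{-2}\rceil,\qquad T=tA(I+tA)^{-1}.$$

The design is uniform on $U$, and the weight function for $z\in U$ is $w(z')=|U|\,T_{zz'}$.

**Algorithm 2 (Exploration with a generative model).** Independently for each step $h<H$:

1. Assign every $z\in\mathbb Z$ its base rule.
2. If $N\ge D\sqrt M/\eta^2$, set $U=\mathbb Z$. Repeat the following until $U$ is empty, at most $J$ times.
   - Draw $2L$ fresh batches from the base design and $2L$ from the uniform design on $U$, each of size $\lceil230D\sqrt M/\eta^2\rceil$.
   - For $z\in U$, let $\hat q_l^0$ and $\hat q_l$ be the estimates from the $l$-th batches under its base rule and its rule on $U$. Compute the median over $l\le L$ of
   $$\langle\hat q^0_l-\hat q_l,\ \hat q^0_{L+l}-\hat q_{L+l}\rangle.\tag{4}$$
   - Accept $z$ if this median is at most $16B^2\eta^2$ and its rule on $U$ has cost at most $20R$. Assign each accepted point that rule, then remove the accepted points from $U$.
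3. For each design in use, store $L$ fresh batches of size $N$.

#### 3.2.2 Exploration without Generative Models

Here episodes start from a fixed unknown distribution. Following Kayal et al. (2025), we keep one transition per episode. We take $N=Mn_0$, $\tau^2=M$, $\beta=3B+\sqrt{\Lambda L}$ and $\varrho=1/(4H)$. Let $\sigma_{h,t}$ be the uncertainty after $t$ stored pairs at step $h$, and put

$$b_{h,t}=\min\{\varrho,\ \beta(\sigma_{h,t}+\eta)\}.$$

A pair $z$ is *known* at step $h$ if $b_{h,N}(z)<\varrho$.

**Algorithm 3 (Online exploration).** For $h=1,\dots,H-1$:

1. For $t=1,\dots,N$, set $Q_h=b_{h,t-1}$. For $j=h-1,\dots,1$, let $Q_j(z)$ be $\langle\hat p_{j,z},\max_aQ_{j+1}(\cdot,a)\rangle$ clipped to $[0,\varrho]$ if $z$ is known at step $j$, and zero otherwise. Run the greedy policy $\pi_t$ and store its step-$h$ transition $(z_{h,t},s'_{h,t})$.
2. Let $\hat p_{h,z}$ be $\sum_t\zeta_t([z])\kappa(s'_{h,t},\cdot)$, clipped to $[0,B]$.

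Planning follows Algorithm 1, with its step 2 replaced by $\hat f(z)=\frac1m\sum_{i\le m}\hat p_{h,z}(x_i)Y_i$ for fresh points $x_i\sim\lambda$.

### 3.3 Computational Complexity

Given routines for the stated sampling, integration and maximization operations, all three algorithms take time polynomial in $H,N,m,M,L$ and $|\mathbb Z|$. Label locations do not depend on other labels, so all labels can be requested at once.

## 4 ANALYSIS OF THE SAMPLE COMPLEXITY

### 4.1 Confidence Intervals

**Theorem 1 (Confidence bounds).** Let Assumptions 1 and 3 hold. Fix $V:\mathcal S\to[0,1]$ and a rule for $z$ with cost $v$ and residual $\Delta$. With probability at least $1-e^{-L/8}$, the median $\hat f(z)$ of $L$ independent estimates satisfies

$$|\hat f(z)-[PV](z)|\le\eta+\Delta+2\varsigma,$$

where

$$\varsigma^2=\frac{\Lambda^2v}m\quad\text{(direct)},\qquad \varsigma^2=\frac{Bv}N\left(1+\frac Mm\right)+\frac{(\sqrt B+\Delta)^2}m\quad\text{(shared)}.$$

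**Proof sketch.** The shared estimate is an inner product of two independent $M$-dimensional vectors. Their covariances are at most $Bv/N$ and $1/m$ times the identity. Every variance term containing $v$ or $M$ is therefore divided by $N$, which lets transitions substitute for labels.

### 4.2 Sample Complexities

**Theorem 2 (Upper bound).** Let Assumptions 1–3 hold, let $\epsilon\in(0,1)$, and set $\eta=\epsilon/(120(B+\Lambda)H^2)$. Take any integer $N\ge D/\eta^2$ and define $m$ by (3). Algorithms 2 and 1 use $O(JLN)$ samples and $O(JLm)$ labels per step. With probability at least $1-\delta$, they return an $\epsilon$-optimal policy.

Replacing $\delta$ by $\delta/K$ lets one dataset serve $K$ fixed rewards, each with its own labels.

For the lower bound, the *Matérn class* has $\mathcal S=[0,1]^{d_s}$, $\mathcal A=[0,1]^{d_a}$, $d=d_s+d_a$ with $d_s,d_a\ge1$, and Lebesgue measure $\lambda$. Its transitions satisfy Assumption 1 for the Matérn-$\nu$ kernel, with a fixed $B>\|1\|_{\mathcal H_k}$. Its densities $p_{h,z}$ have $\alpha$-Hölder norm at most a fixed $B'>1$.

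**Theorem 3 (Lower bound).** Define $D,R,M$ by (1). Consider a learner that uses at most $N$ generative samples and $m$ labels, adaptively and in any order. Suppose that, for every MDP in the Matérn class and every reward, it returns an $\epsilon$-optimal policy with probability at least $3/4$. There is $c>0$, depending only on the class, such that for all sufficiently small $\epsilon$:

- (a) $N\ge cD/\epsilon^2$;
- (b) $m\ge c/\epsilon^2$;
- (c) $m(1+N/M)\ge cR/(\epsilon^2\log^2(1/\epsilon))$;
- (d) if $N\le cD\sqrt M/\epsilon^2$, then $m(1+N/M)\ge cD/(\epsilon^2\log^2(1/\epsilon))$.

Since $(1+N/M)^{-1}\ge\frac12\min(1,M/N)$, the two theorems match.

**Corollary 1 (The trade-off).** Fix the Matérn class and $H$. Let $N=\epsilon^{-a}$ and $a^\star=2+d/\nu+d_s/(2\alpha)$, and let $\epsilon\to0$. If $a<2+d/\nu$, no number of labels suffices. If $a>2+d/\nu$ and $a\ne a^\star$, the minimax number of labels is given by (2) up to logarithmic factors. Allowing labels during exploration does not change this rate.

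**Remark 1 (The jump).** Suppose $d_s>4\alpha$. Just below the threshold, the label complexity is $m_-=\min\{D/\epsilon^2,\sqrt M\}$. Just above it, the complexity is $\max\{\epsilon^{-2},(R/D)m_-\}$, which is polynomially smaller. For example, $d_s=4$, $d_a=1$, $\nu=5/2$ and $\alpha=1/3$ give the following rates.

| Reward-free samples $N$ | Minimax labels |
|---|---|
| between $\epsilon^{-4}$ and $\epsilon^{-10}$ | $\epsilon^{-4}$ |
| between $\epsilon^{-10}$ and $\epsilon^{-12}$ | $\epsilon^{-3}$ |
| between $\epsilon^{-12}$ and $\epsilon^{-13}$ | $\epsilon^{-15}/N$ |
| above $\epsilon^{-13}$ | $\epsilon^{-2}$ |

**Remark 2 (When the saving is free).** If $M=O(\eta^{-2})$, the smallest budget $N=D/\eta^2$ already gives $\tilde O(H^4/\epsilon^2)$ labels per step. In the Matérn class this happens when $d_s\le2\alpha$. The generative sample rate of Kayal et al. (2025) is then attained together with the parametric label rate.

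**Remark 3 (When there is no saving).** For any fixed $a>2+d/\nu$, choose $\alpha<d_s/(2a)$. Part (d) then gives $m=\tilde\Omega(\epsilon^{-2-d/\nu})$ at $N=\epsilon^{-a}$. Under Assumptions 1 and 2 alone, no polynomial amount of reward-free data improves the label exponent.

The parametric label rate does not require a generative model.

**Theorem 4 (Online exploration).** Let Assumptions 1–3 hold. Algorithm 3 uses at most $HMD/\eta^2$ episodes. With $m$ labels per step and probability at least $1-\delta$, the resulting policy satisfies

$$\mathbb E_{s_1}[V_1^\star(s_1)-V_1^{\hat\pi}(s_1)]\le200H^4\beta\eta+4BH^2\sqrt{L/m}.$$

Thus $\eta=\tilde\Theta(\epsilon/H^4)$ and $m=\tilde O(H^4/\epsilon^2)$ give error at most $\epsilon$.

## 5 CONCLUSION

Reward-free data can remove the curse of dimensionality from the number of reward labels, even when the state reward has no structure. For Matérn kernels with a generative model, we determined how much data this takes and found a discontinuity in the trade-off. We have not optimized the dependence on $H$. We also do not claim that the episode count in Theorem 4 is optimal, and the exact online trade-off remains open.

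## A Related Work

### A.1 Comparison to the Existing Work

From Kayal et al. (2025) we take the maximum-variance design and the principle of keeping a design independent of its own transitions. Their confidence bound expands the value function in eigenfunctions on the state space and truncates after $M$ terms. This suggested Assumption 3. Moving the truncation from the value function to the transition density is what permits an arbitrary, partly observed reward.

Hu and Simchi-Levi (2026) determine the minimax regret for Sobolev kernels. Their reward belongs to the RKHS and is observed at every step, so samples and labels are a single resource. Kong and Yang (2022) separate the two resources, but their label bound depends on the complexity of a reward class. The theory of Zhang et al. (2026) concerns linear rewards.

### A.2 Literature Review

Rust (1997) evaluates Bellman updates at random states when the transition density is known. The rate $\epsilon^{-2}$ at $N=\infty$ is essentially his observation. Our contribution is the trade-off at finite $N$.

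The bilinear estimates follow Bickel and Ritov (1988) and Robins et al. (2008). The $\sqrt M$ cost of testing and its lower bound are due to Ingster (1987) and Paninski (2008). The gain from adapting an approximation to its target appears in Birman and Solomyak (1967) and, for greedy kernel interpolation, in Wenzel et al. (2023). Algorithm 2 obtains such a gain before the target $PV$ is known. Our hard instances extend the bump construction of Scarlett et al. (2017).

## B Proof of Theorem 1

**Lemma 1.** Let $X,X'$ be independent random elements of $\Psi$, with means $a,a'$ and covariances at most $sI,s'I$. Then $\langle X,X'\rangle$ has mean $\langle a,a'\rangle$ and variance at most $s\|a'\|^2+s'\|a\|^2+ss'M$.

*Proof.* Write $X=a+\xi$ and $X'=a'+\xi'$. The terms $\langle\xi,a'\rangle$, $\langle a,\xi'\rangle$ and $\langle\xi,\xi'\rangle$ are centered and uncorrelated. The variance of the last is the trace of the product of the two covariances. ∎

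For $f\in\Psi$ we have $\langle\kappa(s,\cdot),f\rangle=f(s)$. Since $p_z\le B$, a batch of size $n$ satisfies

$$\operatorname{Var}\langle\hat q,f\rangle\le\frac1n\mathbb E[w(z_1)^2f(s_1')^2]\le\frac{Bv}n\|f\|^2.\tag{5}$$

Similarly, $\hat V$ has mean $\Pi V$ and covariance at most $I/m$. Also $\|\Pi V\|\le1$ and $\|q\|\le\|p_z\|+\Delta\le\sqrt B+\Delta$. By Lemma 1, the shared estimate has mean $\langle q,V\rangle$ and variance at most $\varsigma^2$.

Given $(z_i,s_i')$, a summand of the direct estimate has mean $w(z_i)\langle\kappa(s_i',\cdot),V\rangle$ and magnitude at most $\Lambda|w(z_i)|$. So this estimate also has mean $\langle q,V\rangle$, and its variance is at most $\Lambda^2v/m$.

In both cases,

$$|\langle q,V\rangle-[PV](z)|\le\|q-\Pi p_z\|+\|\Pi p_z-p_z\|_1\le\Delta+\eta.$$

By Chebyshev's inequality, each estimate lies within $2\varsigma$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-L/8}$. ∎

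## C Proof of Theorem 2

We first record three facts about kernels. The first two are standard (Srinivas et al., 2010; Vakili et al., 2021a).

**Lemma 2.**

1. For any points and any $\tau>0$, $\ \|\phi(z)-\sum_i\zeta_i(z)\phi(z_i)\|_{\mathcal H_k}^2+\tau^2\|\zeta(z)\|_2^2=\sigma_n^2(z)$.
2. After $n$ maximum-variance selections with $\tau=1$, $\ \sup_z\sigma_n^2(z)\le3\Gamma(n)/n$.
3. If $K$ is the Gram matrix of any $\ell$ points, then $\log\det(I+\frac n\ell K)\le5\Gamma(n)$.

*Proof.* Part 1 follows by expanding the square.

For part 2, we have $\sum_t\log(1+\sigma_{t-1}^2(z_t))=\log\det(I+K_n)\le2\Gamma(n)$. Now use $x\le\log(1+x)/\log2$ on $[0,1]$ and $\sigma_n(z)\le\sigma_{t-1}(z_t)$.

For part 3, let $A_n=I+\sum_t\phi(z_t)\otimes\phi(z_t)$ for the points of part 2, so that $\sigma_n^2(z)=\langle\phi(z),A_n^{-1}\phi(z)\rangle_{\mathcal H_k}$. Let $\Sigma$ be the average of $\phi\otimes\phi$ over the $\ell$ points. On the span of all these features, monotonicity and concavity of $\log\det$ give

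$$\log\det(I+n\Sigma)\le\log\det(A_n+n\Sigma)\le\log\det A_n+n\operatorname{tr}(A_n^{-1}\Sigma)\le2\Gamma(n)+3\Gamma(n).\qquad∎$$

**Step 1: Base rules.** By Lemma 2, a base rule has cost $n_0\|\zeta(z)\|_2^2\le3D$. Assumption 1 gives $|p_z(s')-\sum_i\zeta_i(z)p_{z_i}(s')|\le B\sigma_{n_0}(z)$ for every $s'$. Its residual is therefore at most $2B\eta$.

**Step 2: Half of any set has cheap, accurate rules.**

**Lemma 3.** Let $U\subset\mathbb Z$ be nonempty. For at least half of its points, the rule on $U$ has cost at most $20R$ and residual at most $B\eta$.

*Proof.* By Lemma 2, the average cost over $z\in U$ is

$$\operatorname{tr}T^2\le\operatorname{tr}T\le\log\det(I+tA)\le5R.$$

The restriction of $f\in\mathcal H_k$ to $U$ has the form $f_U=K_U^{1/2}\mathbf c$ with $\|\mathbf c\|_2\le\|f\|_{\mathcal H_k}$. Hence

$$\frac1{|U|}\|(I-T)f_U\|_2^2=\mathbf c^\top A(I+tA)^{-2}\mathbf c\le\frac{\|f\|_{\mathcal H_k}^2}{4t}.$$

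Apply this to $f(z)=p_z(s')$ and integrate over $s'$. Since $\Pi$ is a contraction, the average squared residual is at most $B^2\eta^2/4$. By Markov's inequality, each of the two requirements fails for at most a quarter of $U$. ∎

**Step 3: The test finds these points.** Put $e=B\eta$ and condition on the earlier rounds. Consider $z\in U$ whose rule on $U$ has cost at most $20R$. Let $\rho=\|q^0-q\|$, where $q^0$ corresponds to its base rule.

By (5) and $R\le D$, each factor in (4) has covariance at most $sI$, where

$$s=\frac{23BD}{230D\sqrt M/\eta^2}\le\frac{e^2}{10\sqrt M}.$$

By Lemma 1, the statistic (4) has mean $\rho^2$ and variance at most $\rho^2e^2/5+e^4/100$.

If $\rho\le3e$, its mean is at least $7e^2$ below the threshold $16e^2$. If $\rho\ge5e$, its mean is at least $9\rho^2/25$ above the threshold. In either case, Chebyshev's inequality bounds the probability of falling on the wrong side by $1/4$. The median errs with probability at most $\exp(-L/8)$.

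Suppose that no such error occurs. The points of Lemma 3 have $\rho\le3e$ by Step 1, so they are accepted. Thus $U$ is empty after $J$ rounds. Every accepted point has $\rho<5e$, and hence residual at most $7e$.

For either value of $G$, every final rule therefore has

$$v\le20G,\qquad\Delta\le7B\eta.\tag{6}$$

**Step 4: Accuracy of one backup.** The function $V_{h+1}$ and the rules are independent of the batches stored at step $h$ and of the labels used with them. Theorem 1 therefore applies conditionally.

If $N\le M$, then $m=\lceil G/\eta^2\rceil\le N$ and $\varsigma^2\le20\Lambda^2\eta^2$. Otherwise, (3) and (6) give

$$\varsigma^2\le20B\eta^2+20B\eta^2+64B^2\eta^2\le104B^2\eta^2.$$

Rounding $z$ to $[z]$ adds at most $B\eta$, and clipping cannot increase the error. Hence

$$\sup_z|\hat g_h(z)-[P_hV_{h+1}](z)|\le2H\cdot30(B+\Lambda)\eta=\frac\epsilon{2H}.\tag{7}$$

The total failure probability in Steps 3 and 4 is at most $H(J+1)|\mathbb Z|\exp(-L/8)\le\delta$.

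**Step 5: From backups to a policy.**

**Lemma 4.** Let $V_h=\max_a(r_h+\hat g_h)$, $V_{H+1}=0$ and $e_h=|\hat g_h-P_hV_{h+1}|$, and let $\hat\pi$ be greedy. For every policy $\pi$ and initial state,

$$V_1^\pi-V_1^{\hat\pi}\le\mathbb E_\pi\sum_he_h(z_h)+\mathbb E_{\hat\pi}\sum_he_h(z_h).$$

This also holds if transitions can terminate the episode.

*Proof.* Telescoping gives

$$V_1^\pi-V_1=\mathbb E_\pi\sum_h\big(r_h(z_h)+[P_hV_{h+1}](z_h)-V_h(s_h)\big).$$

Each summand is at most $e_h(z_h)$. Under $\hat\pi$, it is also at least $-e_h(z_h)$. ∎

Because $u_h$ does not depend on the action, Algorithm 1 returns this greedy policy. By (7), it is $\epsilon$-optimal. There are at most $J+1$ designs, and each testing round uses $O(LN)$ samples. This gives the stated counts. ∎

## D Proof of Theorem 3

Constants in this section depend only on the class. In every instance, all transitions except $P_1$ are uniform and all rewards except $u_2$ vanish.

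**Step 1: The instances.** Divide $\mathcal Z$ into $W=\ell^d$ equal cubes, called *arms*. Let $\varphi_i$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump, supported inside cube $i$ and equal to one at its center $(s_i,a_i)$.

The Matérn RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm (Wendland, 2005). By disjointness of the supports, $\sum_it_i\varphi_i$ has Sobolev norm $O(\ell^{j-d/2}\|t\|_2)$ on $\mathbb R^d$ at each integer order $j$. Interpolating between integer orders gives

$$\Big\|\sum_it_i\varphi_i\Big\|_{\mathcal H_k}\le C\ell^\nu\|t\|_2.\tag{8}$$

Fix a smooth function $\chi$ supported inside $\mathcal S$, with $|\chi|\le1$, $\int\chi=0$ and $\gamma=\int|\chi|>0$. Put $\theta=12\epsilon/\gamma\le1/2$. Divide $\mathcal S$ into $M'$ equal cubes, called *blocks*, and let $\chi_x$ be the rescaled copy of $\chi$ in block $x$. Define

$$p_z(s')=1+\theta\sum_i\varphi_i(z)\sum_x\xi_{i,x}\chi_x(s'),\qquad u_2(s')=\frac12+\frac12\sum_xy_x\operatorname{sign}\chi_x(s').$$

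Here $y\in\{\pm1\}^{M'}$ and labels are noiseless. An arm is *active* if $\xi_i\in\{\pm1\}^{M'}$, and otherwise $\xi_i=0$.

Taking $M'=\lfloor c_0\theta^{-1/\alpha}\rfloor^{d_s}\asymp M$, with $c_0$ small, ensures the Hölder bound. By (8), Assumption 1 holds in each of two families:

- **Sparse:** at most one arm is active, and $\ell=\lfloor c_0\theta^{-1/\nu}\rfloor$, so $W\asymp D$.
- **Dense:** all arms are active, and $\ell=\lfloor c_0\theta^{-1/(\nu+d/2)}\rfloor$, so $W\asymp R$.

Give the active arms independent uniform signs. We compare three laws of the learner's transcript, including its output.

- Under $\mathbb P_i$, arm $i$ is active and $y=\xi_i$.
- Under $\mathbb P_i'$, arm $i$ is active and $y$ is independent and uniform.
- Under $\mathbb P_0$, $y$ is independent and uniform. No arm is active in the sparse family. In the dense family all arms are active, so $\mathbb P_0=\mathbb P_i'$.

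**Step 2: Success requires distinguishing these laws.** Up to a term independent of $z$,

$$[P_1u_2](z)=6\epsilon\sum_j\varphi_j(z)\,\xi_j^\top y/M'.$$

Under $\mathbb P_i$, except with probability $We^{-M'/8}=o(1)$, all $j\ne i$ satisfy $\xi_j^\top y\le M'/2$. At state $s_i$, every action outside the interior of cube $i$ then loses at least $3\epsilon$.

Let $E_i$ be the event that the output policy, at state $s_i$, puts probability greater than $1/2$ on that interior. Then $\mathbb P_i(E_i)\ge3/4-o(1)$. Among the $\ell^{d_a}$ arms with a common center state, at most one event $E_i$ occurs. Thus the average of $\mathbb P_0(E_i)$ is $o(1)$. For small $\epsilon$,

$$\frac1W\sum_i\operatorname{TV}(\mathbb P_0,\mathbb P_i)\ge0.7.\tag{9}$$

**Step 3: A simpler game.** A *pull* of arm $i$ returns a uniform block $x$ and a bit $b\in\{\pm1\}$ with mean $\theta\xi_{i,x}$. Labeling block $x$ reveals $y_x$.

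A generative query at $z$ in cube $i$ can be simulated by one pull: draw $s'$ in block $x$ with density $M'(1+b\varphi_i(z)\chi_x)$. A reward label can be computed from one $y_x$. It therefore suffices to study this game.

Let $n_i$ count the pulls of arm $i$. Let $\bar n_i$ count those whose block is currently labeled, regardless of which came first. The blocks returned by successive pulls are independent and uniform. Bounding their largest count through its exponential moment gives, at the end of the game,

$$\sum_i\mathbb E_0\bar n_i\le m\log\!\big(M'\,\mathbb Ee^{\operatorname{Bin}(N,1/M')}\big)\le m(\log M'+2N/M').$$

Set

$$n_*=10N/W,\qquad\bar n_*=10m(\log M'+2N/M')/W.$$

For a fixed $i$, stop the game at the first of the following times:

- just before a pull that would make $n_i>n_*$;
- just before a label that would make $\bar n_i>\bar n_*$;
- just after a pull that makes $\bar n_i>\bar n_*$.

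By Markov's inequality, the $\mathbb P_0$-probability of stopping, averaged over $i$, is at most $0.2$.

A superscript $\circ$ denotes the law of the stopped transcript. For any stopping rule, splitting an event according to whether stopping occurs gives

$$\operatorname{TV}(\mathbb P,\mathbb Q)\le\mathbb P(\text{stop})+\operatorname{TV}(\mathbb P^\circ,\mathbb Q^\circ).\tag{10}$$

**Step 4: The information in the labels.**

**Lemma 5.** With $\iota=\log(20M'N)$,

$$\operatorname{TV}\big((\mathbb P_i')^\circ,\mathbb P_i^\circ\big)\le0.1+\sqrt{8\theta^2\iota(\bar n_*+1)}.$$

*Proof.* Let $n_x$ and $S_x$ be the current number and sum of the bits from arm $i$ in block $x$. Stop also as soon as $|S_x|>\theta n_x+\sqrt{2n_x\iota}$ for some $x$. By Hoeffding's inequality and a union bound over blocks and counts, this has probability at most $2M'Ne^{-\iota}=0.1$.

Under either law, the likelihood factorizes over blocks. Given the transcript, the sign $\xi_{i,x}$ of an unlabeled block therefore has mean $\tanh(\vartheta S_x)$, where $\vartheta=\operatorname{artanh}\theta\le2\theta$.

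Apply the chain rule to the Kullback–Leibler divergence of the two stopped laws, with $\mathbb P_i'$ as the first argument. Only two kinds of observation have different conditional laws.

*The first label of block $x$.* It is a fair sign under $\mathbb P_i'$ and has mean $\tanh(\vartheta S_x)$ under $\mathbb P_i$. Its divergence is

$$\log\cosh(\vartheta S_x)\le\min\{\vartheta|S_x|,\ \vartheta^2S_x^2/2\}\le16\theta^2\iota n_x.$$

The last inequality uses $|S_x|\le2\max\{\theta n_x,\sqrt{2n_x\iota}\}$. This label increases $\bar n_i$ by $n_x$.

*A bit from arm $i$ in a labeled block.* Its mean lies in $[-\theta,\theta]$ under both laws, so its divergence is at most $4\theta^2/(1-\theta^2)\le6\theta^2$. It increases $\bar n_i$ by one.

The total divergence is thus at most $16\theta^2\iota(\bar n_*+1)$. Pinsker's inequality and (10) complete the proof. ∎

**Step 5: The information in the samples alone.** In the dense family, $\mathbb P_0=\mathbb P_i'$. In the sparse family, the stopped transcripts under these two laws are the same randomized function of the first $n=\lfloor n_*\rfloor$ pulls of arm $i$. For independent uniform sign vectors $\xi,\xi'$, the chi-squared divergence of these pulls from their law under $\mathbb P_0$ is

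$$\mathbb E\big(1+\theta^2\xi^\top\xi'/M'\big)^n-1\le\exp\!\big(n^2\theta^4/(2M')\big)-1.$$

Total variation is at most half the square root of this divergence. Consequently,

$$N\le\frac{W\sqrt{M'}}{40\theta^2}\quad\Longrightarrow\quad\operatorname{TV}\big(\mathbb P_0^\circ,(\mathbb P_i')^\circ\big)\le0.1.\tag{11}$$

**Step 6: Parts (a) and (b).** For (a), use the sparse family with $y$ and the active vector fixed to all ones. Inequality (9) still holds. Stop only before $n_i$ exceeds $n_*$. The chi-squared divergence is now at most $e^{n_*\theta^2}-1$. If $n_*\theta^2\le1/32$, then (10) bounds the left side of (9) by $0.2$, a contradiction. Hence $N\ge W/(320\theta^2)$.

For (b), fix $p_{(s,a)}=1+\theta_0(2a^{(1)}-1)\chi$, where $a^{(1)}$ is the first action coordinate and $\theta_0>0$ is a small constant. Use Bernoulli labels with

$$u_2=\frac12\pm\frac{2\epsilon}{\theta_0\gamma}\operatorname{sign}\chi.$$

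The losses of any policy under the two rewards sum to $4\epsilon$, so no policy is $\epsilon$-optimal for both. A successful learner must therefore have transcript laws at total variation distance at least $1/2$. Their Kullback–Leibler divergence is $O(m\epsilon^2)$, which proves (b).

**Step 7: Parts (c) and (d).** By (a) and (b), $N,m\ge1$. For (c), we may assume $N\le MR/\epsilon^2$, since the claim is otherwise immediate. In (d), $N$ is polynomially bounded by hypothesis. In both cases, $\iota=O(\log(1/\epsilon))$.

Use the dense family for (c), and the sparse family with (11) for (d). Combining (9), (10) and Lemma 5 through the triangle inequality gives

$$0.7\le0.2+0.1+0.1+\sqrt{8\theta^2\iota(\bar n_*+1)}.$$

Since $\theta^2\iota\to0$, it follows that

$$m(\log M'+2N/M')\ge\frac{cW}{\theta^2\iota}.$$

Substituting $W\asymp R$ proves (c), and substituting $W\asymp D$ proves (d). ∎

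## E Proof of Theorem 4

**Step 1: Accuracy of the densities.** The stored pairs at step $h$ are chosen without using the next states stored at that step. Given these pairs, the next states are independent with laws $P_h(\cdot|z_{h,t})$.

Fix $z\in\mathbb Z$ and write $\sigma=\sigma_{h,N}(z)$. Lemma 2 gives $M\|\zeta(z)\|_2^2\le\sigma^2$, and Assumption 3 gives $\|\kappa(s,\cdot)\|^2=\kappa(s,s)\le\Lambda M$. Therefore

$$\Big\|\sum_t\zeta_t(z)\big(\kappa(s'_{h,t},\cdot)-\Pi p_{h,z_{h,t}}\big)\Big\|$$

has mean at most $\sqrt\Lambda\sigma$ and bounded differences $2\sqrt{\Lambda M}|\zeta_t(z)|$. By McDiarmid's inequality and $L\ge4$, it exceeds $\sqrt{\Lambda L}\sigma$ with probability at most $e^{-L/8}$.

The regression bias is at most $B\sigma$. Projection and rounding add $(1+B)\eta$ in $L^1$. Also $\sigma_{h,N}([z])\le\sigma_{h,N}(z)+\eta$, because the uncertainty is a seminorm of $\phi(z)$ dominated by its RKHS norm. Hence, outside an event of probability $H|\mathbb Z|e^{-L/8}$,

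$$\|\hat p_{h,z}-p_{h,z}\|_1\le\beta(\sigma_{h,N}(z)+\eta)\qquad\text{for all }h<H,\ z\in\mathcal Z.\tag{12}$$

**Step 2: The observed uncertainties.** Since $N=Mn_0$, part 3 of Lemma 2 gives

$$\sum_t\log\big(1+\sigma_{h,t-1}^2(z_{h,t})/M\big)=\log\det(I+K_N/M)\le5D.$$

The average of $\sigma_{h,t-1}^2(z_{h,t})$ is therefore at most $8\eta^2$. By the Cauchy–Schwarz and Azuma–Hoeffding inequalities, with probability at least $1-e^{-2L}$,

$$\frac1N\sum_t\mathbb E_{\pi_t}b_{h,t-1}(z_h)\le4\beta\eta+\sqrt{L/N}\le5\beta\eta.\tag{13}$$

**Step 3: Coverage of all policies.** Let $\tilde{\mathbb E}_\pi$ denote expectation in the MDP that terminates after a pair that is not known is played. Put $\omega_h=\sup_\pi\tilde{\mathbb E}_\pi b_{h,N}(z_h)$, where the contribution after termination is zero.

Algorithm 3 performs approximate value iteration in this MDP, with values in $[0,\varrho]$. By (12), its error at step $j<h$ is at most $\varrho b_{j,N}$. Lemma 4 and $b_{h,N}\le b_{h,t-1}$ imply

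$$\omega_h\le\mathbb E_{\pi_t}b_{h,t-1}(z_h)+2\varrho\sum_{j<h}\omega_j.$$

Average over $t$ and use (13). Since $2\varrho=1/(2H)$, induction gives $\omega_h\le10\beta\eta$.

Any policy plays a pair that is not known with probability at most $\sum_h\omega_h/\varrho\le40H^2\beta\eta$. In the original MDP, it follows that

$$\sup_\pi\mathbb E_\pi\min\{1,\|\hat p_{h,z_h}-p_{h,z_h}\|_1\}\le50H^2\beta\eta.\tag{14}$$

**Step 4: Planning.** Condition on the exploration data and on $V_{h+1}$. The variables $\hat p_{h,z}(x_i)Y_i$ are independent, lie in $[0,B]$, and have mean $\langle\hat p_{h,z},V\rangle$. By Hoeffding's inequality, their averages are accurate to $B\sqrt{L/m}$ for all $h$ and $z\in\mathbb Z$, except with probability $2H|\mathbb Z|e^{-2L}$. After clipping,

$$|\hat g_h(z)-[P_hV_{h+1}](z)|\le2H\Big(\min\{1,\|\hat p_{h,z}-p_{h,z}\|_1\}+B\sqrt{L/m}\Big).$$

Lemma 4 and (14) give the stated bound. The three failure probabilities sum to at most $2H|\mathbb Z|e^{-L/8}\le\delta$. ∎
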